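\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{{\bf E}}
\def\L{{\bf L}}
\def\G{{\bf G}}
\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\ve{\varepsilon}
\def\cA{{\cal A}}
\def\cJ{{\cal J}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cR{{\cal R}}
\def\wh{\widehat}
\def\wt{\widetilde}

\title{Robust estimation in a semimartingale regression model with unknown period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konev and Pergamenshchikov showed that a signal of known period, observed on $[0,n]$ in semimartingale noise, can be estimated adaptively with Pinsker's constant if two moment functionals of the noise are bounded by a slowly growing sequence $l_n$. We determine how accurately the period must be known. The frequency lies in $[1,1+\Delta]$, their moment conditions are imposed at every frequency in $[1/4,5]$, and the loss is the mean squared error on $[0,n]$. For fixed $0<\Delta\le1$, the robust minimax risk over a Sobolev ball of order $k$ is
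$$
\left(\frac{l_n\,e^{2\sqrt{\ln\ln n}}}{n\ln n}\right)^{k/(2k+1)}
$$
up to a power of $\ln\ln n$, so the usual exponent is halved. For polynomially small $\Delta$ we find the exact order. An estimator attaining Pinsker's constant on all Sobolev balls exists if and only if $\Delta\le n^{-4/3+o(1)}$. The lower bounds come from a noise with exactly the covariance of Brownian motion.
\end{abstract}

\section{Introduction}

We study the continuous time regression model
\begin{equation}\label{model}
\d y_t=S(\nu t)\,\d t+\d\xi_t,\qquad 0\le t\le n,
\end{equation}
where $n$ is an integer and $S$ is an unknown 1-periodic function. The frequency $\nu$ is only known to lie in
$$
U_n=[1,1+\Delta_n],\qquad 0\le\Delta_n\le1 .
$$
The noise is a semimartingale whose law $Q$ satisfies, for a fixed $\sigma^*>0$ and all $f\in L_2[0,n]$,
\begin{equation}\label{second}
\E_QI_n(f)=0,\qquad \E_QI_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\d t,\qquad I_n(f)=\int_0^nf\,\d\xi .
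\end{equation}
The class of these laws is denoted by $\cP_n$.

Write $S_\nu(t)=S(\nu t)$ and $(f,g)_n=n^{-1}\int_0^nf\bar g\,\d t$. Let $\|\cdot\|_n$ be the corresponding norm and $\|\cdot\|$ the norm of $L_2[0,1]$. The robust risk of an estimator $\wt f$ of the signal $S_\nu$ on a set $W$ is
$$
\cR_n^*(\wt f,W)=\sup_{S\in W}\ \sup_{\nu\in U_n}\ \sup_{Q\in\cQ_n}\E\,\|\wt f-S_\nu\|_n^2 ,
$$
with the family $\cQ_n\subset\cP_n$ defined in Section~\ref{sec:Or}. For integers $k\ge1$ and for $r>0$ put
$$
W^k_r=\Big\{S\in C^k_{per}[0,1]:\sum_{j=0}^k\|S^{(j)}\|^2\le r\Big\},\qquad
\cM_n(k,r)=\inf_{\wt f}\cR_n^*(\wt f,W^k_r).
$$

The case $\Delta_n=0$ was solved by Konev and Pergamenshchikov \cite{KP1,KP2}. On every $W_r^k$ their procedure has the optimal robust risk $(R^*_{k,r}+o(1))n^{-2k/(2k+1)}$, where
$$
R^*_{k,r}=((2k+1)r)^{1/(2k+1)}\left(\frac{\sigma^*k}{(k+1)\pi}\right)^{2k/(2k+1)}
$$
is the constant of Pinsker \cite{Pi}. The extensions to Ornstein--Uhlenbeck and semi-Markov noises \cite{KP3,BBP} also take the period as known. In Gaussian white noise this assumption can be removed. Golubev \cite{Go} and Castillo \cite{Ca} estimated the period efficiently, and Castillo, L\'evy-Leduc and Matias \cite{CLM} obtained sharp adaptive estimators of the shape under identifiability and smoothness conditions.

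Our purpose is to find how far the assumption can be relaxed for the robust risk. We show that Pinsker's constant on one given ball is retained if $nl_n\Delta_n\to0$, whereas adaptation to all balls requires $\Delta_n\le n^{-4/3+o(1)}$. For fixed $\Delta_n>0$ the exponent of the minimax rate is halved, and the rate acquires a factor of arithmetic origin. As in \cite{KP2}, the supremum runs over the whole ball. The hardest signals are weak and have no first harmonic.

The lower bounds use a noise that contains a second periodic signal with a random frequency. The moment conditions restrict this signal through coincidences between the harmonics of two frequencies, that is, through the equation $ij'=i'j$. De la Bret\`eche, Munsch and Tenenbaum \cite{BMT} solved related minimization problems for G\'al sums and multiplicative energy. Our extremal problem and its answer are different, but we borrow their method of splitting the integers into two classes and treating one of them with a multiplicative weight. The statistical reductions are versions of the two-point method and of the constrained risk argument of Brown and Low \cite{BL}.

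Section~\ref{sec:Or} describes the noise family and a selection procedure, and Section~\ref{sec:Mr} states the results. The unfavourable noise is built in Section~\ref{sec:Ex}. Sections~\ref{sec:Up} and~\ref{sec:Lo} prove the upper and lower bounds. The analytic and arithmetic tools are collected in the Appendix.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n,S,\nu,Q$.

\section{Oracle inequality for the robust risk}\label{sec:Or}

Let $\phi_1=1$, $\phi_{2j}(x)=\sqrt2\cos2\pi jx$ and $\phi_{2j+1}(x)=\sqrt2\sin2\pi jx$. Put
$$
\phi_{j,\nu}(t)=\phi_j(\nu t),\qquad \xi_j(\nu)=n^{-1/2}I_n(\phi_{j,\nu}).
$$
Counting whole periods gives $|\,\|S_\nu\|_n^2-\|S\|^2|\le\|S\|^2/(n\nu)$ for every 1-periodic $S$. Hence the Gram matrix $\G(\nu)$ of the functions $\phi_{j,\nu}$ satisfies, in operator norm,
\begin{equation}\label{gram}
\|\G(\nu)-\mathrm{Id}\|\le4/n,\qquad \nu\ge1/4 .
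\end{equation}

At frequency $\nu$, the two functionals of \cite{KP2} are
$$
\L_{1,n}(Q,\nu)=\sup_{\max|x_j|\le1}\Big|\sum_jx_j\big(\E_Q\xi_j^2(\nu)-\sigma(Q)\big)\Big|,
$$
$$
\L_{2,n}(Q,\nu)=\sup_{|x|\le1}\mathrm{Var}_Q\sum_jx_j\xi_j^2(\nu).
$$
Here $|x|$ is the Euclidean norm, and $x$ has at most $n$ nonzero entries. Fix a sequence $l_n\to\infty$ with $l_n=o(n^\delta)$ for every $\delta>0$. The family $\cQ_n$ consists of all $Q\in\cP_n$ for which there is a number $\sigma(Q)\in(0,\sigma^*]$ such that
\begin{equation}\label{class}
\L_{1,n}(Q,\nu)+\L_{2,n}(Q,\nu)\le l_n\qquad\mbox{for all }\nu\in[1/4,5].
\end{equation}

\begin{remark}
At $\nu=1$ this is the condition of \cite{KP2}, with $\sigma(Q)$ understood as in \cite{KP1,KP3}. We impose it on a fixed neighbourhood of all possible frequencies, so $\cQ_n$ does not depend on $\Delta_n$. By \eqref{gram}, it contains the law $Q_0$ of $\sqrt{\sigma^*}w$, where $w$ is a standard Brownian motion. Our lower bounds hold a fortiori if \eqref{class} is required at fewer frequencies.
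\end{remark}

Let $\Gamma$ be a finite set of weight sequences $\gamma\in[0,1]^\infty$ with $\gamma_j=0$ for $j>D_\gamma$, where $1\le D_\gamma\le D\le\sqrt n$. Define
$$
\wh\theta_j(\nu)=\frac1n\int_0^n\phi_{j,\nu}\,\d y,\qquad
\wh f_{\gamma,\nu}=\sum_j\gamma_j\wh\theta_j(\nu)\phi_{j,\nu},\qquad
\wh\sigma=\sum_{n<j\le2n}\wh\theta_j^2(1).
$$
For $0<\ve\le1/2$ we use the following version of the cost function of \cite{KP1}:
$$
\cJ_n(\gamma,\nu)=\|\wh f_{\gamma,\nu}\|_n^2-2\sum_j\gamma_j\Big(\wh\theta_j^2(\nu)-\frac{\wh\sigma}n\Big)+\frac{\ve D_\gamma}n .
$$
Let $\wh f_*$ be the estimator $\wh f_{\gamma,\nu}$ at a minimizer of $\cJ_n$ over $\Gamma\times U_n$.

\begin{theorem}\label{Th.or}
For all $S\in W^1_r$, $\nu\in U_n$ and $Q\in\cQ_n$,
\begin{align*}
\E\|\wh f_*-S_\nu\|_n^2\le{}&\frac{1+\ve}{1-\ve}\,\min_{\gamma\in\Gamma}\Big(\E\|\wh f_{\gamma,\nu}-S_\nu\|_n^2+\frac{2\ve D_\gamma}n\Big)\\
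&+C\Big(\frac{l_n+\ln n}n+l_nD\Delta_n\Big),
\end{align*}
where $C$ depends only on $\ve$, $r$, $\sigma^*$ and the cardinality of $\Gamma$.
\end{theorem}

The proof is given in Section~\ref{sec:Un}.

\section{Main results}\label{sec:Mr}

When $\nu=1$, averaging an estimator over the $n$ periods does not increase its loss. Pinsker's lower bound under $Q_0$ (\cite{Pi}, \cite[Theorem 6.1]{KP2}) therefore gives
\begin{equation}\label{pinsker}
\liminf_{n\to\infty}n^{2k/(2k+1)}\cM_n(k,r)\ge R^*_{k,r}.
\end{equation}
We call a sequence $\wt f_n$ \emph{efficient} on $W_r^k$ if $n^{2k/(2k+1)}\cR^*_n(\wt f_n,W^k_r)\to R^*_{k,r}$. Put
$$
\beta(x)=\frac{e^{2\sqrt{\ln\ln x}}}{\ln x}.
$$

\begin{theorem}\label{Th.fixed}
If $\Delta_n=\Delta\in(0,1]$ is fixed, then
$$
(\ln\ln n)^{-C}\le\Big(\frac n{l_n\beta(n)}\Big)^{k/(2k+1)}\cM_n(k,r)\le(\ln\ln n)^{C}.
$$
\end{theorem}

\begin{theorem}\label{Th.small}
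If $\Delta_n\le n^{-\delta}$ for some $\delta>0$, then
$$
\cM_n(k,r)\asymp n^{-2k/(2k+1)}+\Big(\frac{l_n\Delta_n}n\Big)^{k/(2k+1)} .
$$
The upper bound holds for any $\Delta_n$. If $nl_n\Delta_n\to0$, then for each $k$ and $r$ there is an estimator that is efficient on $W^k_r$.
\end{theorem}

The next result gives the exact condition for adaptive efficiency.

\begin{theorem}\label{Th.ad}
Let $1\le k_1\le k_2$ be integers. An estimator that is efficient on all the balls $W^k_r$ with $k_1\le k\le k_2$ and $r>0$ exists if and only if
$$
\kappa_n:=l_n\Delta_n\,n^{1+\frac1{2k_1+1}-\frac1{2k_2+1}}\to0 .
$$
\end{theorem}

\begin{corollary}\label{Co.ad}
The following statements are equivalent.
\begin{itemize}
\item[(a)] One estimator is efficient on all $W^k_r$, $k\ge1$, $r>0$.
\item[(b)] One estimator has robust risk $O(n^{-2k/(2k+1)})$ on each of these balls.
\item[(c)] $n^{4/3-\delta}\Delta_n\to0$ for every $\delta>0$.
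\end{itemize}
\end{corollary}

When the uncertainty in the frequency determines the rate, a rate optimal estimator cannot profit from additional smoothness.

\begin{theorem}\label{Th.zero}
Suppose that $\cR^*_n(\wt f_n,W^k_r)=O(\cM_n(k,r))$. If $1/(nl_n)\le\Delta_n\le n^{-\delta}$ for some $\delta>0$, then
$$
\cR_n^*(\wt f_n,\{0\})\ge c\,\cM_n(k,r).
$$
For fixed $\Delta_n=\Delta>0$ the same holds with $(\ln\ln n)^{-C}$ in place of $c$.
\end{theorem}

\section{Example}\label{sec:Ex}

Let $\Delta=\Delta_n>0$. Take an integer $J\le\sqrt n$, a set $B$ of $b\ge1$ integers in $(J,2J]$, and numbers $\rho>0$ and $q\in[0,1]$. Define
\begin{equation}\label{comb}
X(t)=\rho\sqrt{2/b}\,\sum_{j\in B}\cos(2\pi j\mu t+\varphi_j),
\end{equation}
where $\mu$ is uniform on $U_n$, the $\varphi_j$ are uniform on $[0,2\pi]$, and all these variables are independent. The process $X$ is centered and stationary, with variance $\rho^2$. Its spectral density, with respect to the characters $e^{2\pi\ii\omega t}$, is
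\begin{equation}\label{dens}
h(\omega)=\frac{\rho^2}{2b}\sum_{j\in B}\frac{{\bf 1}\{|\omega|\in jU_n\}}{j\Delta}\le\rho^2+\frac{\rho^2}{bJ\Delta}.
\end{equation}
The inequality holds because at most $1+2J\Delta$ terms are nonzero.

Assume that $q\sup h\le\sigma^*/2$. Let $Y$ be a centered Gaussian process with $Y_0=0$ whose generalized derivative is stationary with spectral density $\sigma^*-qh$. Let $\tau$ be a Bernoulli variable with mean $q$. Taking $X,Y,\tau$ independent, put
\begin{equation}\label{noise}
\xi_t=Y_t+\tau\int_0^tX(s)\,\d s .
\end{equation}
The arithmetic of $B$ enters through the number
$$
K=\max_{1\le i\le20J}\ \max_{E}\ \#\{(j,j')\in B^2:\ j\in E,\ j\mid ij'\},
$$
where $E$ runs over the closed intervals of length $4J\Delta+2$. Note that $K\ge1$.

\begin{proposition}\label{Pr.ex}
The law $Q$ of \eqref{noise} is equivalent to $Q_0$, has the same mean and covariance as $Q_0$, and belongs to $\cP_n$. With $\sigma(Q)=\sigma^*$, for all $\nu\in[1/4,5]$,
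$$
\L_{1,n}(Q,\nu)+\L_{2,n}(Q,\nu)\le C\Big(1+\frac{qn\rho^4K}{b^2J\Delta}\Big),
$$
where $C$ depends only on $\sigma^*$.
\end{proposition}

\begin{proof}
The covariance operator of $\d Y$ on $L_2[0,n]$ is $\sigma^*(\mathrm{Id}-R)$, where $R$ has a bounded kernel and norm at most $1/2$. By Shepp's theorem \cite{Sh}, such a centered Gaussian law is equivalent to $Q_0$ whenever $R$ is Hilbert--Schmidt and $1$ is not an eigenvalue of $R$. Adding an independent smooth shift preserves equivalence, by the Cameron--Martin theorem. In particular $\xi$ is a semimartingale. The two spectral densities add up to $\sigma^*$, so \eqref{second} holds with equality. Then \eqref{gram} gives $\L_{1,n}\le4\sigma^*$.

Fix $\nu$ and $x$ with $|x|\le1$, and write $\xi_j(\nu)=Y_j+\tau X_j$ according to \eqref{noise}. The covariance matrices of $(Y_j)$ and $(\tau X_j)$ add up to $\sigma^*\G(\nu)$, so each has norm at most $2\sigma^*$. Since $(Y_j)$ is Gaussian and independent of $(\tau X_j)$,
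$$
\mathrm{Var}\sum x_jY_j^2\le8(\sigma^*)^2,\qquad \E\Big(2\tau\sum x_jX_jY_j\Big)^2\le16(\sigma^*)^2 .
$$
It remains to prove that
\begin{equation}\label{fourth}
\E\Big(\sum|x_j|X_j^2\Big)^2\le\frac{Cn\rho^4K}{b^2J\Delta}.
\end{equation}

Put $a_0=|x_1|$ and $a_i=\max(|x_{2i}|,|x_{2i+1}|)$, so that $\sum a_i^2\le1$. With $\wh X(\omega)=n^{-1/2}\int_0^ne^{-2\pi\ii\omega t}X(t)\,\d t$ we have
$$
\sum|x_j|X_j^2\le2\sum_{i\ge0}a_i|\wh X(i\nu)|^2,\qquad
|\wh X(i\nu)|\le\rho\sqrt{\frac n{2b}}\sum_{j\in\pm B}d(i\nu-j\mu),
$$
where $d(u)=\min\{1,1/(n|u|)\}$.

Call $(i,j)$ \emph{close} if $|i\nu-j\mu|\le1/(20J)$. For each $i$ there is at most one such $j$. A close pair satisfies
\begin{equation}\label{window}
j\in B,\qquad 1\le i\le20J,\qquad |i\nu-j|\le2J\Delta+1 .
\end{equation}
Let $\eta_i$ be the sum of $d(i\nu-j\mu)$ over those $j\in\pm B$ for which $(i,j)$ is not close. The points $j\mu$ are at least $1$ apart, so $\eta_i\le24J/n$. For $i\ge32J$ we also have $\eta_i\le16J/(ni)$. Thus
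\begin{equation}\label{far}
\Big(\sum a_i\eta_i^2\Big)^2\le\sum\eta_i^4\le\frac{CJ^5}{n^4}\le\frac C{nJ},
\end{equation}
and
$$
\sum|x_j|X_j^2\le\frac{2n\rho^2}b\Big(\Lambda+\sum a_i\eta_i^2\Big),\qquad
\Lambda=\sum_{(i,j)\ \mathrm{close}}a_i\,d^2(i\nu-j\mu).
$$

If $(i,j)$ and $(i',j')$ are both close, then $\nu|ij'-i'j|\le4J/(20J)<\nu$, and so $ij'=i'j$. Moreover $d\le1$ and $\E\,d^2(i\nu-j\mu)\le4/(nJ\Delta)$. Hence
$$
\E\Lambda^2\le\frac4{nJ\Delta}\sum a_ia_{i'},
$$
where the sum is over the solutions of $ij'=i'j$ in which both pairs satisfy \eqref{window}. This set is symmetric in the two pairs. It has at most $K$ elements with a given $i$, since $i,j,j'$ determine $i'$. The inequality $2a_ia_{i'}\le a_i^2+a_{i'}^2$ now gives $\E\Lambda^2\le4K/(nJ\Delta)$. Together with \eqref{far}, this proves \eqref{fourth}.
\end{proof}

\section{Upper bound}\label{sec:Up}

In this section $\nu_0$ is the true frequency, $f=S_{\nu_0}$, and $\zeta(g)=I_n(g)/n$. For $g\in C^1[0,n]$ the linear functional $\zeta$ is defined pathwise by integration by parts. For nonrandom $g$ we have $\E|\zeta(g)|^2\le\sigma^*\|g\|_n^2/n$.

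\subsection{Known smoothness}

Put $e_\omega(t)=e^{2\pi\ii\omega t}$ and $F(\omega)=|I_n(e_\omega)|^2/n$. For a set $B$ of positive integers let
$$
P_n(B)=\E\sup_{\nu\in U_n}\sum_{j\in B}F(j\nu).
$$
We have $\E F\le\sigma^*$ and $2F(j\nu)=\xi_{2j}^2(\nu)+\xi_{2j+1}^2(\nu)$. So for $B\subset[1,J]$ and $J\le2\sqrt n$, Proposition~\ref{Pr.samp} gives
\begin{equation}\label{per}
P_n(B)\le C|B|+C\sqrt{l_n(1+nJ\Delta_n)|B|}.
\end{equation}

For $J\le\sqrt n$ let $V_\nu$ be the span of $\phi_{j,\nu}$, $j\le2J+1$. Let $\wh f$ minimize $\|g\|_n^2-2n^{-1}\int_0^ng\,\d y$ over $g\in\bigcup_{\nu\in U_n}V_\nu$. If $S\in W^k_r$, truncating its Fourier series gives $g_0\in V_{\nu_0}$ with $\|g_0-f\|_n^2\le CJ^{-2k}$. By the definition of $\wh f$,
$$
\|\wh f-f\|_n^2\le\|g_0-f\|_n^2+2\zeta(\wh f-g_0)\le\|g_0-f\|_n^2+2\zeta^*\|\wh f-g_0\|_n ,
$$
with $\zeta^*$ as in Proposition~\ref{Pr.two}. Thus $\|\wh f-f\|_n^2\le C(J^{-2k}+(\zeta^*)^2)$, and that proposition yields
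\begin{equation}\label{ls}
\E\|\wh f-f\|_n^2\le C\Big(J^{-2k}+\frac{J+P_n([1,J])}n\Big).
\end{equation}

Take $J=\lceil(n/(1+\sqrt{nl_n\Delta_n}))^{1/(2k+1)}\rceil$. Then $l_n\le J\le\sqrt n$, and \eqref{per} gives $P_n([1,J])\le CJ(1+\sqrt{nl_n\Delta_n})$. This proves the upper bound on the order in Theorem~\ref{Th.small}.

For Theorem~\ref{Th.fixed} we improve \eqref{per}. The point is that large values of $F$ at the harmonics of $\nu$ are also seen at rational multiples of $\nu$.

\begin{proposition}\label{Pr.per}
If $n^{\delta}\le J\le\sqrt n$ for a fixed $\delta>0$, then for all $Q\in\cQ_n$
$$
P_n([1,J])\le J\sqrt{nl_n\beta(n)}\,(\ln\ln n)^C .
$$
\end{proposition}

\begin{proof}
By \eqref{per}, the indices $j\le2J/\ln n$ contribute at most $CJ\sqrt{nl_n}/\ln n$. Cover the other indices by blocks $(N,2N]$, where $N\in[J/\ln n,J]$ is a power of two. Then $\ln N\asymp\ln n$ and $\beta(N)\asymp\beta(n)$. It suffices to prove the bound for each block, with $N$ in place of $J$.

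Take the function $g$ of Proposition~\ref{Pr.mult}. By \eqref{few} and \eqref{per}, the indices with $g(j)\le\ln N$ satisfy the required bound. For the others put
$$
z=\sqrt g,\qquad \Phi(\nu)=\sum_jz(j)F(j\nu),\qquad Z=\sum_jg(j).
$$
Here and below $i,j,i',j'$ run over $(N,2N]$. The sum of $F(j\nu)$ over the indices with $g(j)>\ln N$ is at most $\Phi(\nu)/\sqrt{\ln N}$. So it is enough to show that
\begin{equation}\label{Phi}
\E\sup_{1\le\nu\le2}\Phi(\nu)\le CN\sqrt{nl_n}.
\end{equation}

Complete multiplicativity, the Cauchy--Schwarz inequality and \eqref{mean} give
\begin{align*}
Z^2\Phi^2(\nu)&=\Big(\sum_{m\le4N^2}z(m)\sum_{ij=m}z(i)F(j\nu)\Big)^2\\
&\le16NZ\sum_{ij'=i'j}z(i)z(i')F(j\nu)F(j'\nu)\\
&=16NZ\sum_s\Big(\sum_{j/i=s}z(i)F(is\nu)\Big)^2\le16NZ\sum_s\Phi^2(s\nu),
\end{align*}
where $s$ runs over the distinct ratios $j/i$. There are at most $N^2$ points $s\nu$. They lie in $[1/2,4]$ and are at least $1/(4N^2)$ apart. Also $\E\Phi\le\sigma^*\sqrt{NZ}$ at every point. Applying Proposition~\ref{Pr.samp} to $\Phi-\E\Phi$ with $D=4N+1$, we get
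$$
\E\sup_{1\le\nu\le2}\Big(\sum_s\Phi^2(s\nu)\Big)^{1/2}\le\sigma^*N\sqrt{NZ}+C\sqrt{nl_nNZ}\le C\sqrt{nl_nNZ},
$$
because $N\le\sqrt n$. This proves \eqref{Phi}.
\end{proof}

Inserting $J=\lceil(n/(l_n\beta(n)))^{1/(4k+2)}\rceil$ in \eqref{ls} gives the upper bound of Theorem~\ref{Th.fixed}.

\begin{remark}
The loss of rate is a non-Gaussian effect. Let $Q\in\cP_n$ be Gaussian. For $\nu\in[1/4,5]$ and $p\ge2$, the centered sum $\sum_{j\le J}(F(j\nu)-\E F(j\nu))$ has $L_p$ norm at most $C(\sqrt{Jp}+p)$. In the proof of Proposition~\ref{Pr.samp}, H\"older's inequality with $p=\ln n$ then gives $P_n([1,J])\le C(J+\ln n)$. So under such a law \eqref{ls} yields the rate $n^{-2k/(2k+1)}$ for any $\Delta_n$.
\end{remark}

\subsection{Unknown smoothness}\label{sec:Un}

\begin{proof}[Proof of Theorem~\ref{Th.or}]
The letter $Z$ will denote nonnegative random variables that do not depend on $(\gamma,\nu)$ and satisfy
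$$
\E Z\le C\big((l_n+\ln n)/n+l_nD\Delta_n\big).
$$
Since $\Gamma$ is finite, it suffices to construct them for each $\gamma$ separately. Put
$$
Ag=\sum_j\gamma_j(g,\phi_{j,\nu})_n\phi_{j,\nu},\qquad u=f-Af,\qquad L=\|\wh f_{\gamma,\nu}-f\|_n^2 .
$$
By \eqref{gram}, $\|A\|\le2$. Substituting $\wh\theta_j(\nu)=(f,\phi_{j,\nu})_n+\zeta(\phi_{j,\nu})$ gives
\begin{gather}
L\ge\|u\|_n^2-2\zeta(Au),\label{loss}\\
\cJ_n+\|f\|_n^2+2\zeta(f)=L+\frac{\ve D_\gamma}n+2\zeta(u)-\frac2n\sum_j\gamma_j\big(\xi_j^2(\nu)-\wh\sigma\big).\label{cost}
\end{gather}

\emph{The quadratic term.} Integration by parts gives $|(f,\phi_{j,1})_n|\le C/j$. Hence the signal contributes at most $C/n$ to $\wh\sigma$, and the cross term has $L_1$ norm at most $C/n$. By \eqref{class} it follows that $\E|\wh\sigma-\sigma(Q)|\le C\sqrt{l_n/n}$. Apply Proposition~\ref{Pr.samp} on $U_n$ with $x=\gamma$. For all $\nu\in U_n$,
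$$
\Big|\sum_j\gamma_j(\xi_j^2(\nu)-\wh\sigma)\Big|\le A_1+A_2+l_n+D|\wh\sigma-\sigma(Q)| .
$$
Since $2A_1\le\ve D_\gamma+A_1^2/(\ve D_\gamma)$ and $|\gamma|^2\le D_\gamma$, the last term of \eqref{cost} is at most $\ve D_\gamma/n+Z$ in absolute value.

\emph{The linear terms.} Let $v(\nu)$ stand for $u$ or $Au$. Since $|\partial_\nu^m\phi_{j,\nu}|\le\sqrt2(\pi nD)^m$ for $j\le D$, the Leibniz rule gives $\|\partial_\nu^mv\|_n\le CD^2(4\pi nD)^m$. Take $m=\lceil100(nD\Delta_n+\ln n)\rceil$, so that
$$
(4\pi nD\Delta_n)^m/m!\le(4\pi e/100)^m\le n^{-100}.
$$
Let $p(\nu)$ be the Taylor polynomial of $v$ at $\nu=1$ of degree $m-1$. The integral form of the remainder gives
$$
\sup_{U_n}\|v-p\|_n+\E\sup_{U_n}|\zeta(v-p)|\le Cn^{-99}.
$$
All values of $p$ lie in one nonrandom space of dimension at most $m$. The squared norm of $\zeta$ on this space has mean at most $\sigma^*m/n$. So for any fixed $\eta>0$,
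$$
2|\zeta(v)|\le\eta\|v\|_n^2+Z\qquad\mbox{for all }\nu\in U_n .
$$
With $v=Au$ and $\eta=1/8$, inequality \eqref{loss} gives $\|u\|_n^2\le2L+Z$. With $v=u$ and $\eta=\ve/2$ we then get $2|\zeta(u)|\le\ve L+Z$.

Thus, for all $(\gamma,\nu)$,
$$
(1-\ve)L-Z\le\cJ_n+\|f\|_n^2+2\zeta(f)\le(1+\ve)L+2\ve D_\gamma/n+Z .
$$
Use the left inequality at the minimizer and the right one at $(\gamma,\nu_0)$, and take expectations.
\end{proof}

We now construct the efficient estimators. Let $\theta_j$ be the Fourier coefficients of $S$. For each $(k,r)$, Pinsker's weights $\gamma$ have $D_\gamma\le C_{k,r}n^{1/(2k+1)}$ and satisfy
$$
\sup_{S\in W^k_r}\sum_j(1-\gamma_j)^2\theta_j^2+\frac{\sigma^*}n\sum_j\gamma_j^2\le(R^*_{k,r}+o(1))\,n^{-2k/(2k+1)};
$$
see \cite{Pi} or \cite[Section 5.1]{KP2}. The vector $\wh\theta(\nu_0)$ has mean $\G(\nu_0)\theta$, and its entries have variance at most $\sigma^*(1+4/n)/n$. By \eqref{gram}, the risk of $\wh f_{\gamma,\nu_0}$ obeys the same asymptotic bound, uniformly in $S,\nu_0,Q$.

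Assume $\kappa_n\to0$. Enumerate the pairs $(k,r)$ with $k_1\le k\le k_2$ and rational $r$. For $m\ge2$, let $\Gamma$ consist of the weights of the first $m$ pairs, and let $\ve=1/m$. Then $D=O(n^{1/(2k_1+1)})$, so the remainder in Theorem~\ref{Th.or} is $o(n^{-2k_2/(2k_2+1)})$. For each of these pairs,
$$
\limsup_{n\to\infty}n^{2k/(2k+1)}\cR_n^*(\wh f_*,W^k_r)\le\frac{m+1}{m-1}\Big(R^*_{k,r}+\frac{2C_{k,r}}m\Big).
$$
If $m=m(n)$ tends to infinity slowly enough, the resulting estimator is efficient for every pair in the list. Irrational radii follow from the inclusion of the balls and the continuity of $R^*_{k,r}$ in $r$.

This proves sufficiency in Theorem~\ref{Th.ad}. The case $k_1=k_2$ gives the last assertion of Theorem~\ref{Th.small}. Under condition (c) of Corollary~\ref{Co.ad} we have $\kappa_n\to0$ for $k_1=1$ and every $k_2$. The same construction, with all $k\ge1$ in the list, then gives (a).

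\section{Lower bound}\label{sec:Lo}

We treat two cases together. If $0<\Delta_n\le n^{-\delta}$, put $\Delta_n^*=\Delta_n$. If $\Delta_n=\Delta>0$ is fixed, put $\Delta_n^*=\beta(n)(\ln\ln n)^{-C_1}$, with $C_1$ from Proposition~\ref{Pr.sets}. Let
$$
\psi_n=(l_n\Delta_n^*/n)^{k/(2k+1)} .
$$

\begin{theorem}\label{Th.lo}
In both cases the following assertions hold.
\begin{itemize}
\item[(i)] $\cM_n(k,r)\ge c\,\psi_n$.
\item[(ii)] If $\rho^2\le n^{-1/4}$ and $\cR_n^*(\wt f,W^k_r)\le\rho^2/8$, then
$$
\cR_n^*(\wt f,\{0\})\ge c\,\rho^2\min\big\{1,(\psi_n/\rho^2)^{2+1/k}\big\}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Consider any $\rho=\rho_n$ such that
\begin{equation}\label{range}
\liminf_{n\to\infty} n^{2k/(2k+1)}\rho^2>0,\qquad \rho^2\le n^{-1/4}.
\end{equation}
Let $J$ be the largest integer with $(k+1)(4\pi J)^{2k}\rho^2\le r$. Then $J\asymp\rho^{-1/k}$ and $n^{1/(9k)}\le J\le\sqrt n$. Every realization of \eqref{comb} has the form $S_\mu$ with $S\in W^k_r$ and $\mu\in U_n$.

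Proposition~\ref{Pr.sets} provides a set $B$ with $K\le Cb$ and $b\Delta_n\ge cJ\Delta_n^*$. For this set,
$$
\frac{qn\rho^4}{bJ\Delta_n}\le Cq\,l_n\,(\rho^2/\psi_n)^{2+1/k}.
$$
Suppose that $q\in[0,1]$ satisfies
\begin{equation}\label{q}
q\le c_0(\psi_n/\rho^2)^{2+1/k}.
\end{equation}
Then \eqref{dens} gives $q\sup h\le\rho^2+Cl_n/(n\rho^2)\to0$, so the noise \eqref{noise} is well defined. By Proposition~\ref{Pr.ex}, its law belongs to $\cQ_n$ for large $n$ if $c_0$ is a small enough constant. This constant does not depend on the choice of $\rho$.

(i) By \eqref{pinsker}, we need only consider those $n$ for which $\psi_n\ge n^{-2k/(2k+1)}$. Take $q=1$ and $\rho^2=c\psi_n$, with $c$ so small that \eqref{q} holds. Draw the signal as an independent copy $X'$ of $X$. The observation $\d y=(X'+X)\,\d t+\d Y$ is symmetric in $X$ and $X'$. Hence every estimator satisfies
$$
\E\|\wt f-X'\|_n^2=\tfrac12\E\big(\|\wt f-X'\|_n^2+\|\wt f-X\|_n^2\big)\ge\tfrac14\E\|X-X'\|_n^2=\rho^2/2 .
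$$

(ii) Here \eqref{range} follows from \eqref{pinsker}. Take the largest $q\le1/2$ satisfying \eqref{q}. Let $f^\circ$ be the value of $\wt f$ on the observation $X\,\d t+\d Y$. If the signal is an independent copy of $X$, an observation of this form occurs on the event $\tau=0$. Therefore
$$
\tfrac12\,\E\|f^\circ-X\|_n^2\le\rho^2/8 .
$$
Since $\E\|X\|_n^2=\rho^2$, the triangle inequality gives $\E\|f^\circ\|_n^2\ge\rho^2/4$. If the signal is zero, the same observation occurs on the event $\tau=1$. So the risk at zero is at least $q\rho^2/4$.
\end{proof}

Assertion (i) and \eqref{pinsker} complete the proofs of Theorems~\ref{Th.fixed} and~\ref{Th.small}. Theorem~\ref{Th.zero} follows from (ii), with $\rho^2=C\psi_n$ in the first case and $\rho^2=\psi_n(\ln\ln n)^C$ in the second.

It remains to prove the necessity statements. Suppose that $\wt f_n$ has robust risk $O(n^{-2k_1/(2k_1+1)})$ on $W^{k_1}_1$. Replacing $\Delta_n$ by $\min(\Delta_n,n^{-1/2})$ does not increase this risk. It changes neither the risk at zero nor $\min(1,nl_n\Delta_n)$. So (ii), with $k=k_1$ and $\rho^2=Cn^{-2k_1/(2k_1+1)}$, gives
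$$
\cR_n^*(\wt f_n,\{0\})\ge c\,n^{-2k_1/(2k_1+1)}\min(1,nl_n\Delta_n).
$$
Equivalently,
\begin{equation}\label{nec}
n^{2k_2/(2k_2+1)}\,\cR_n^*(\wt f_n,\{0\})\ge c\min\Big\{n^{\frac1{2k_1+1}-\frac1{2k_2+1}},\ \kappa_n\Big\}.
\end{equation}
If $\wt f_n$ is efficient on $W^{k_2}_r$ for every $r$, the left side tends to zero, because $R^*_{k_2,r}\to0$ as $r\to0$. Hence $\kappa_n\to0$, which completes the proof of Theorem~\ref{Th.ad}.

Under condition (b) of Corollary~\ref{Co.ad}, the left side of \eqref{nec} is bounded for $k_1=1$ and every $k_2>1$. Then $\kappa_n$ is bounded for each such $k_2$, and (c) follows. Since (a) implies (b), the corollary is proved.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}

\subsection{A sampling inequality}

The following bound is of Plancherel--P\'olya type.

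\begin{proposition}\label{Pr.samp}
Let $Q\in\cQ_n$, $D\le n$, $x\in\mathbb R^D$, and
$$
H(\nu)=\sum_{j\le D}x_j\big(\xi_j^2(\nu)-\E\xi_j^2(\nu)\big).
$$
For each interval $U\subset[1/2,4]$ there are random variables $A_1,A_2\ge0$ with
$$
\E A_1^2\le Cl_n(1+nD|U|)|x|^2,\qquad \E A_2\le C|x|/n,
$$
such that $(\sum_sH^2(\nu_s))^{1/2}\le A_1+A_2$ for all sets $\{\nu_s\}\subset U$ whose points are at least $1/(nD)$ apart. In particular $\sup_U|H|\le A_1+A_2$.
\end{proposition}

\begin{proof}
Put $T=nD$ and $I=[1/4,5]$. By integration by parts, $\nu\mapsto\xi_j(\nu)$ grows at most linearly on $\mathbb R$, and its Fourier transform is supported in $[-T/2,T/2]$. So the Fourier transform of $H$ is supported in $[-T,T]$. Fix a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-2,2]$, and let $\chi_T(u)=T\chi(Tu)$. Then $H=H*\chi_T$.

For every admissible set of points,
$$
\sum_s|\chi_T(\nu_s-u)|\le W(u):=CT\big(1+T\,\mathrm{dist}(u,U)\big)^{-2}.
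$$
Split the convolution into integrals over $I$ and its complement, and apply the Cauchy--Schwarz inequality to the first. This gives the required inequality with
$$
A_1^2=\int_{\mathbb R}|\chi|\ \int_IH^2W,\qquad A_2=\int_{\mathbb R\setminus I}|H|\,W .
$$
On $I$ we have $\E H^2\le l_n|x|^2$, and $\int W\le C(1+T|U|)$. Everywhere $\E|H|\le4\sigma^*\sqrt D\,|x|$ by \eqref{second}, and $\int_{\mathbb R\setminus I}W\le C/T$. The moment bounds follow.
\end{proof}

\subsection{The noise on a sum of two spaces}

\begin{proposition}\label{Pr.two}
Let $Q\in\cP_n$, $J\le\sqrt n$ and $\nu_0\in U_n$. Let $\zeta^*$ be the supremum of $|\zeta(g)|/\|g\|_n$ over all $\nu\in U_n$ and nonzero $g\in V_\nu+V_{\nu_0}$. Then
$$
\E(\zeta^*)^2\le C\big(J+P_n([1,J])\big)/n .
$$
\end{proposition}

\begin{proof}
We use divided differences of exponentials, as in \cite{AM}. Put $a_u(s)=(e^{2\pi\ii us}-1)/u$, with $a_0(s)=2\pi\ii s$. Consider the $4J+2$ functions $e_{j\nu_0}$ and $e_{i\nu}$, $|i|,|j|\le J$, each labelled by its frequency. Whenever $i\nu=j\nu_0+u/n$ with $|u|\le1$, replace $e_{i\nu}$ by
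$$
e_{j,u}(t)=e_{j\nu_0}(t)\,a_u(t/n),
$$
with label $j\nu_0$. The span of the new system contains $V_\nu+V_{\nu_0}$.

If two labels differ by at least $1/3$, the corresponding inner product is $O(1/n)$ by integration by parts. The other entries of the Gram matrix form diagonal blocks of size at most two. A block of two exponentials has off-diagonal entries of modulus at most $1/\pi$, since their frequencies differ by more than $1/n$. A block containing $e_{j,u}$ is the Gram matrix of $1$ and $a_u$ in $L_2[0,1]$. This matrix is nonsingular and continuous in $u\in[-1,1]$. Hence the least eigenvalue of the whole matrix is at least $c-CJ/n\ge c/2$. It follows that
$$
(\zeta^*)^2\le\frac Cn\sup_{\nu\in U_n}\sum_{|j|\le J}F(j\nu)+C\sum_{|j|\le J}\sup_{|u|\le1}|\zeta(e_{j,u})|^2 .
$$
Finally,
$$
\sup_{|u|\le1}|\zeta(e_{j,u})|\le|\zeta(e_{j,0})|+\int_{-1}^1|\zeta(\partial_ue_{j,u})|\,\d u,
$$
and the right side has second moment at most $C/n$ by \eqref{second}.
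\end{proof}

\subsection{Sets of harmonics with few coincidences}

Below, $p$ and $P$ denote primes. We use the prime number theorem and three standard estimates, all found in \cite{Te}.
\begin{itemize}
\item Mertens' formula: $\sum_{p\le x}1/p=\ln\ln x+\mathrm{const}+O(1/\ln x)$.
\item The sieve bound: for $y\ge2$, at most $Cx/\ln y$ integers in $(1,x]$ have no prime factor below $y$.
\item For a multiplicative function $0\le v\le1$ (\cite[Theorem III.3.5]{Te}),
\begin{equation}\label{HT}
\sum_{j\le x}v(j)\le\frac{Cx}{\ln x}\exp\sum_{p\le x}\frac{v(p)}p .
\end{equation}
\end{itemize}

\begin{proposition}\label{Pr.sets}
\emph{(a)} If $J\le\sqrt n$, $\Delta\le n^{-\delta}$ and $B$ consists of all integers in $(J,2J]$, then $K\le C_\delta\, b$.

\emph{(b)} There are absolute constants $C,C_1$ such that, for large $J$, some $B\subset(J,2J]$ satisfies $b\ge J\beta(J)(\ln\ln J)^{-C_1}$ and $K\le Cb$ for every $\Delta$.
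\end{proposition}

\begin{proof}
(a) Given $i$ and $j$, the number $j'$ must be a multiple of $j/\gcd(i,j)$. This leaves at most $2\gcd(i,j)$ choices. With Euler's function $\varphi$,
$$
\sum_{j\in E}\gcd(i,j)\le\sum_{d\mid i}\varphi(d)\Big(\frac{4J\Delta+2}d+1\Big)\le(4J\Delta+2)\sum_{d\mid i}1+i .
$$
The number of divisors of $i\le20J$ is at most $\min(i,C_\delta n^\delta)$. So $K\le C_\delta J$.

(b) Put
$$
\ell=\ln\ln J,\qquad t(p)=\ell-\ln\ln p,\qquad V=\lceil\sqrt\ell\,\ln\ell\rceil,\qquad T=V+\ln\ell .
$$
Let $\cA$ be the set of squarefree integers $a$, including $1$, such that
$$
\ln\ell<t(p)\le T\quad\mbox{for all }p\mid a,\qquad \sum_{p\mid a}t(p)\le\ell-2T .
$$
The prime factors of such an $a$ lie in $[y,J^{1/\ell})$, where $\ln y=e^{\ell-T}$. There are at most $\ell/\ln\ell$ of them, so $a\le J^{1/4}$. Define
$$
B=\{aP\in(J,2J]:\ a\in\cA,\ P\mbox{ prime}\}.
$$
Here $P>J^{3/4}$, so the representation is unique. By the prime number theorem,
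\begin{equation}\label{b}
b\ge\frac{cJ}{\ln J}\sum_{a\in\cA}\frac1a\ge\frac{cJ}{\ln J}.
\end{equation}

\emph{The size of $B$.} Let $m=\lfloor\sqrt\ell\rfloor$ and $M=\lfloor\ell-2T-m\ln\ell\rfloor$. For $1\le v\le V$ let $\Pi_v$ be the set of primes with $v-1<t(p)-\ln\ell\le v$. By Mertens' formula, $\sum_{p\in\Pi_v}1/p=1+O(1/\ln y)$. This remains true after deleting any $m$ primes from $\Pi_v$.

If $v_1+\dots+v_m\le M$, any distinct primes $p_s\in\Pi_{v_s}$ have their product in $\cA$. The sum of $1/(p_1\cdots p_m)$ over these choices is at least $1/2$. The number of such tuples $(v_s)\in\{1,\dots,V\}^m$ is at least
$$
\binom Mm-m\binom{M-V}m\ge\binom Mm\big(1-me^{-mV/\ell}\big)\ge\frac12\binom Mm .
$$
Each product is counted at most $m!$ times, and $M=\ell-O(\sqrt\ell\ln\ell)$. By Stirling's formula,
$$
\sum_{a\in\cA}\frac1a\ge\frac{(M-m)^m}{4(m!)^2}\ge\frac{m^{2m}}{(m!)^2}\,\ell^{-C}\ge e^{2\sqrt\ell}\,\ell^{-C'} .
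$$
With \eqref{b}, this gives the lower bound on $b$.

\emph{The bound on $K$.} Fix $i\le20J$ and count all pairs $(j,j')\in B^2$ with $j\mid ij'$. There are $b$ pairs with $j=j'$. For the others write $j=hd$ and $j'=hd'$ with $d,d'$ coprime. Then $d\mid i$ and $1<d'<2d$.

If $h=1$, then $j\mid i$. This leaves at most $20$ values of $j$, hence at most $20b$ pairs.

If $h>1$, then $h\le2J/d$ and $d'<2d$ both exceed $1$ and have no prime factor below $y$. The sieve bound leaves at most $CJ/\ln^2y$ pairs for each $d$. Next, $d$ equals $a$ or $aP$, where $a\in\cA$ divides $i$ and $P$ is the only possible prime factor of $i$ above $J^{3/4}$. Since $e^{-t(p)}=\ln p/\ln J$,
$$
\#\{a\in\cA:a\mid i\}\le e^{\ell-2T}\prod_{p\mid i}\Big(1+\frac{\ln p}{\ln J}\Big)\le Ce^{\ell-2T}.
$$
So the number of pairs with $h>1$ is at most $CJe^{\ell-2T}/\ln^2y=CJ/\ln J$. By \eqref{b} this is at most $Cb$.
\end{proof}

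\subsection{A multiplicative weight}

\begin{proposition}\label{Pr.mult}
For every large integer $N$ there is a completely multiplicative function $g\ge1$ such that
\begin{gather}
\sum_{m\le4N^2}g(m)\le16N\sum_{N<j\le2N}g(j),\label{mean}\\
\#\{j\le2N:\ g(j)\le\ln N\}\le N\beta(N)(\ln\ln N)^C .\label{few}
\end{gather}
\end{proposition}

\begin{proof}
Let $\ell=\ln\ln N$. Put
$$
g(p)=1+\frac{\ln N}{16\,\ell\ln p}\qquad\mbox{for }\ln N<p\le2N,
$$
and $g(p)=1$ for the other primes. Then $g(p)\le p/2$. We have $g(m)=\sum_{d\mid m}h(d)$, where $h$ is multiplicative and $h(p^v)=(g(p)-1)g(p)^{v-1}\ge0$.

The sum $H=\sum_dh(d)/d$ is finite. Under the probability distribution $h(d)/(dH)$, the mean of $\ln d$ is at most
$$
\sum_p\sum_{v\ge1}\frac{v\,h(p^v)\ln p}{p^v}\le4\sum_p\frac{(g(p)-1)\ln p}p\le\frac{\ln N}{4\ell}\sum_{p\le2N}\frac1p\le\frac{\ln N}2 .
$$
By Markov's inequality, $\sum_{d\le N}h(d)/d\ge H/2$. Therefore
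$$
\sum_{N<j\le2N}g(j)\ge\sum_{d\le N}h(d)\lfloor N/d\rfloor\ge NH/4 .
$$
Since $\sum_{m\le4N^2}g(m)\le4N^2H$, this proves \eqref{mean}.

Now let $s=\ell^{-1/2}$. The left side of \eqref{few} is at most $e^{\sqrt\ell}\sum_{j\le2N}g(j)^{-s}$. Mertens' formula and partial summation give
\begin{align*}
\sum_{p\le2N}\frac{g(p)^{-s}}p&\le\sum_{p\le\ln N}\frac1p+(16\ell)^s\sum_{p\le2N}\frac1p\Big(\frac{\ln p}{\ln N}\Big)^s\\
&\le O(\ln\ell)+(16\ell)^s\big(s^{-1}+O(1)\big)=\sqrt\ell+O(\ln\ell).
\end{align*}
Applying \eqref{HT} to $g^{-s}$ proves \eqref{few}.
\end{proof}

\end{document}
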